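# Time-Varying Multivariate Causal Processes with Rough Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in time-varying VARMA and GARCH models usually requires every coefficient to be smooth in time, including those of no interest. We show that the relevant quantity is instead the quadratic variation $V=\sum_t|\theta_t-\theta_{t-1}|^2$ of the coefficient path. We consider identified multivariate causal processes that are analytic in the parameter and have geometrically decaying memory and more than six innovation moments. The path is exogenous, and its large increments are separated. A recursive filter turns the data into observations of a given analytic function of $\theta_t$, with martingale noise and total bias $O(V)$. The noise variance can be made arbitrarily close to that of the quasi-maximum-likelihood estimator. This yields root-$T$ inference and a constancy test when $V=o(\sqrt T)$, and simultaneous bands under a local version of this condition. For a correlation in VARMA and GARCH models with unknown innovation law, $V=o(\sqrt T)$ is also necessary, and $T^{-1/2}+V/T$ is the minimax rate. For Hölder nuisance curves, the critical exponent is then $1/4$ for root-$T$ inference and $1/5$ for bands with bandwidth $T^{-1/5}$.

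## 1 Introduction

A multivariate model with time-varying coefficients contains many unknown curves, while an empirical question usually concerns one of them. Gao, Peng, Wu and Yan (2022, henceforth GPWY), for instance, ask whether the correlation between two stock markets has risen. Their simultaneous band requires all the curves, including the volatility levels, to have three derivatives. Yet intercepts and volatilities are often modelled as random walks or as processes with breaks. This paper asks how irregular the coefficients may be before such inference becomes impossible.

We work with the model of GPWY,
$$
x_t=\mu(z_{t-1};\theta_t)+H(z_{t-1};\theta_t)\varepsilon_t,\qquad z_{t-1}=(x_{t-1},x_{t-2},\ldots),\qquad t\in\mathbb Z. \tag{1.1}
$$
Here $x_1,\ldots,x_T\in\mathbb R^m$ are observed, $\mu$ and $H$ are known, and the law of the i.i.d. innovations is unknown. The deterministic sequence $\theta_t\in\Theta\subset\mathbb R^d$ need not be sampled from a curve. We measure its roughness by
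$$
\Delta_t=|\theta_t-\theta_{t-1}|,\qquad V(n)=\sup_k\sum_{t=k+1}^{k+n}\Delta_t^2 .
$$
The object of interest is $\varphi(\theta_t)$ for a known scalar function $\varphi$. Two examples will be revisited in Section 2.4.

**Example 1** (VARMA). Let $\mathbf A(L)=I-\sum_{j\le p}\mathbf A_jL^j$, $\mathbf B(L)=I+\sum_{j\le q}\mathbf B_jL^j$ and $I-\sum_j\mathbf\Gamma_jL^j=\mathbf B^{-1}(L)\mathbf A(L)$. Then $\mu=\mathbf B^{-1}(1)\mathbf a+\sum_j\mathbf\Gamma_jx_{t-j}$, and $H$ is the Cholesky factor of a covariance matrix $\mathbf\Omega$.

**Example 2** (multivariate GARCH). Let $\mathbf C(L)=\sum_{1\le j\le p}\mathbf C_jL^j$, $\mathbf D(L)=I-\sum_{j\le q}\mathbf D_jL^j$ and $\sum_j\mathbf\Psi_jL^j=\mathbf D^{-1}(L)\mathbf C(L)$. Then $\mu=0$ and $H=\mathrm{diag}(\mathbf h)^{1/2}\mathbf\Omega^{1/2}$, where $\mathbf\Omega$ is a correlation matrix and $\mathbf h=\mathbf D^{-1}(1)\mathbf c_0+\sum_j\mathbf\Psi_j(x_{t-j}\odot x_{t-j})$.

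Both examples are taken in the causal form (1.1), with all coefficients evaluated at time $t$. They agree with the finite-order recursions when $q=0$. After filtering the intercept, they also agree when the lag coefficients are constant.

The simultaneous bands of Zhou and Wu (2010), Karmakar, Richter and Wu (2022) and GPWY assume smooth curves. So do the root-$T$ results for constant coefficients of Zhang and Wu (2012) and Truquet (2017). Giraitis, Kapetanios and Yates (2014) and Bardet, Doukhan and Wintenberger (2022) estimate rough paths pointwise, at rates set by that roughness.

The closest works are Jacod and Rosenbaum (2013), on integrated functionals of semimartingale volatility, and Mies (2023), on integrated functions of local moments. Both use a low-order expansion around a local estimator. A first-order correction leaves the squared estimation error. For a Hölder curve of exponent $s$, this is of order $T^{-2s/(2s+1)}$, which is $o(T^{-1/2})$ only if $s>1/2$.

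For independent data, the exponent $1/4$ is known from Bickel and Ritov (1988) and from the higher-order influence functions of Robins et al. (2008). Wang, Brown, Cai and Levine (2008) found the rate $T^{-2s}$ for a variance under a rough mean. To our knowledge, no corresponding result exists for nonlinear dynamic models, in which the noise at one date alters the regressors at all later dates.

We make three contributions.

1. We reduce (1.1) to a regression with martingale errors, whose bias over any $n$ consecutive dates is $O(V(n))$. There is no logarithmic loss, and $V$ need not be known.
2. We derive root-$T$ inference, a constancy test and simultaneous bands. The bands can be made asymptotically as narrow as those of GPWY, up to a factor arbitrarily close to one.
3. We prove matching lower bounds in both examples.

In exchange for dropping smoothness in time, we require analyticity in the parameter and geometric memory. These conditions are stronger than the general ones of GPWY, but they hold in both of their examples.

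Our construction draws on three earlier ideas: predictable debiasing weights in linear models (Deshpande et al., 2018), second-order error feedback in sigma–delta quantization (Daubechies and DeVore, 2003), and division of holomorphic functions (Skoda, 1972).

Section 2 presents the estimator and the results, and Section 3 concludes. The proofs are in the appendices.

Throughout, $|\cdot|$ is the Euclidean norm, or the norm of the space in which its argument lies. We write $|\cdot|_\infty$ for a supremum norm, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$ and $\mathcal F_t=\sigma(\varepsilon_u:u\le t)$. The constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line.

## 2 Estimation and Asymptotics

### 2.1 Stability and Identification

**Assumption 1.** The $\varepsilon_t$ are i.i.d. with mean zero and identity covariance, and $\|\varepsilon_t\|_r\le C$ for some $r>6$.

**Assumption 2.** The set $\Theta$ is compact, and $\varphi$ is real analytic near $\Theta$. Moreover, $(\mu,H)(z;\vartheta)=G(f(z;\vartheta))$, where:

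1. For almost every history and its truncations, $f(z;\cdot)$ is bounded and holomorphic on a fixed complex neighbourhood $U_0$ of $\Theta$. It is real at real points and maps $\Theta$ into a fixed closed set $\mathcal M\subset\mathbb R^N$.
2. The map $G$ is real analytic near $\mathcal M$, and its $H$-component is invertible on $\mathcal M$.

Write $f_t=f(z_{t-1};\cdot)$, with the supremum norm over $U_0$. Let $\mathcal S$ be a shift-invariant family of sequences in $\Theta$ that contains the constant sequences.

**Assumption 3.** For paths in $\mathcal S$, the solution $x_t$ is a fixed measurable function of $(\theta_{t-j},\varepsilon_{t-j})_{j\ge0}$, and:

1. $\|x_t\|_1+\|f_t\|_3\le C$.
2. For two paths driven by the same innovations, $\|f_t-f_t'\|_3\le C\sum_{j\ge0}\rho^j|\theta_{t-j}-\theta'_{t-j}|$.
3. Replacing $(\varepsilon_u)_{u\le t-k}$ by an independent copy changes $f_t$ by at most $C\rho^k$ in $L^3$. The same bound holds when $(x_u)_{u\le t-k}$ is set to zero in the argument of $f$.

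Put $\mu_t=\mu(z_{t-1};\cdot)$ and $M_t=(HH^\top)(z_{t-1};\cdot)$. The Gaussian quasi-log-likelihood is
$$
\ell_t=-\tfrac12(x_t-\mu_t)^\top M_t^{-1}(x_t-\mu_t)-\tfrac12\log\det M_t .
$$
Let $\mathbb E_\theta$ refer to the stationary solution with $\theta_t\equiv\theta$, and define
$$
\mathcal I_t=-\mathbb E_\theta[\nabla^2\ell_t(\theta)\mid\mathcal F_{t-1}],\qquad J=\mathbb E_\theta\mathcal I_t,\qquad
\sigma^2(\theta)=\mathbb E_\theta\{\nabla\varphi(\theta)^\top J^{-1}\nabla\ell_t(\theta)\}^2 .
$$
Thus $\sigma^2$ is the sandwich variance of the QMLE of $\varphi(\theta)$, as in Theorem 2.1 of GPWY.

**Assumption 4.** There is a $B_0$ such that, for all $\theta,\vartheta\in\Theta$:

1. $\mathbb E_\theta\big[1\{|f_t|\le B_0\}(|\mu_t(\vartheta)-\mu_t(\theta)|^2+|M_t(\vartheta)-M_t(\theta)|^2)\big]\ge c|\vartheta-\theta|^2$, and $\mathbb E_\theta[1\{|f_t|\le B_0\}\mathcal I_t]\succeq cI$.
2. $\mathbb E_\theta|\mathcal I_t|^{3/2}\le C$ and $\sigma^2(\theta)\ge c$.

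Assumption 4.1 is the uniform form of two usual conditions: $(\mu,M)$ identifies the parameter, and $J$ is nonsingular.

Let $\mathcal S_\delta$ consist of the paths in $\mathcal S$ for which any two dates with $\Delta_t>\delta$ are at least $1/\delta$ apart. All asymptotic statements below are uniform over such paths, subject to the stated bounds on $V$. They are also uniform over innovation laws satisfying Assumptions 1–4 with common constants. By conditioning, they extend to random paths that are independent of the innovations and meet these restrictions with probability tending to one.

### 2.2 Estimation

Suppose that $\psi_t(\cdot)$ is an observed function and $\psi_t(\theta_t)$ is a martingale difference. If a predictable function $Q_t$ made $\varphi(\vartheta)+Q_t(\vartheta)^\top\psi_t(\vartheta)$ constant in $\vartheta$, this constant would be an unbiased estimator of $\varphi(\theta_t)$.

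In general, one observation does not permit this. However, the nonconstant remainder $N_t(\cdot)$ is a known function, so it can be fed back at later dates. We arrange for $N_t$ to be the second difference of a stable sequence. Each of the two differences then contributes one factor $\Delta_t$ to the bias.

The procedure uses a trimming level $B$, a ridge parameter $\lambda$, a finite set $\mathcal N\subset\Theta$, a number $\kappa>0$ and a batch length $b\ge2$. It also uses a bounded complex neighbourhood $U$ of $\Theta$ that is invariant under conjugation.

Let $\mathcal H$ be the real Hilbert space of square-integrable holomorphic functions on $U$ with $F(\bar\vartheta)=\overline{F(\vartheta)}$. Let $\Pi$ be the orthogonal projection onto the subspace $\mathcal H_0$ of functions with mean zero over $U$. For a bounded $\psi\in\mathcal H^{d+1}$, define
$$
\mathcal T_\psi:\mathcal H^{d+1}\to\mathcal H_0,\qquad \mathcal T_\psi Q=\Pi(Q^\top\psi).
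$$
In the following steps, the unobserved values $x_t$, $t\le0$, are set to zero.

**Step 1.** Put $\chi_t=\min\{1,(2-|f_t|/B)_+\}$, $y_t=(x_t,\mathrm{vec}\,x_tx_t^\top)$ and $\nu_t=(\mu_t,\mathrm{vec}(M_t+\mu_t\mu_t^\top))$. For $a\in\Theta$, set
$$
u_t(\vartheta;a)=\chi_t\{\nu_t(a)-\nu_t(\vartheta)\}^\top\{y_t-\nu_t(\vartheta)\},\qquad
L_t(a)=\chi_t\{|\nu_t(a)|^2-2\nu_t(a)^\top y_t\}.
$$
Collect $s_t=(\chi_t\nabla\ell_t,(u_t(\cdot;a))_{a\in\mathcal N},(L_t(a))_{a\in\mathcal N})$, normed by the largest supremum norm of its entries.

**Step 2.** Divide time into batches of length $b$. For batch $k$, let $\bar s$ be the average of $s_t$ over batch $k-1$. If necessary, shrink it radially to a ball whose radius $C_0$ is specified after Lemma B.1. Using its entries $\bar L(a)$, form probability weights $\pi_{k,a}\propto\exp\{-\kappa\bar L(a)\}$ on $\mathcal N$. For $t$ in batch $k$, put
$$
\psi_t=\Big(\chi_t\nabla\ell_t,\ \sum_a\pi_{k,a}u_t(\cdot;a)\Big).
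$$
Let $\hat g_k$ be the same combination of the entries of $\bar s$, and let
$$
R_k=\mathcal T_{\hat g_k}^*(\lambda+\mathcal T_{\hat g_k}\mathcal T_{\hat g_k}^*)^{-1}.
$$

**Step 3.** If batch $k$ consists of the dates $t=t_0+i$, $1\le i\le b$, set
$$
W_t=\frac{S_{t_0}}b-\frac{12i-6(b+1)}{b(b^2-1)}\Big(D_{t_0}+\frac{b-1}2S_{t_0}\Big),\qquad Q_t=-R_k(\Pi\varphi+W_t). \tag{2.1}
$$
Define a number $Y_t^\circ$ and functions $N_t,S_t,D_t\in\mathcal H_0$ by
$$
\varphi+Q_t^\top\psi_t=Y_t^\circ+N_t,\qquad S_t=S_{t-1}+N_t,\qquad D_t=D_{t-1}+S_t. \tag{2.2}
$$
Start at the second complete batch with $S=D=0$, and set earlier outputs to zero.

**Step 4.** Run Steps 2–3 for each of the $b$ alignments of the batches. Let $Y_t$ be the average of the $b$ outputs $Y_t^\circ$.

The last coordinate of $\psi_t$ guards against spurious zeros of the expected score. Note that $Y_t$ depends only on $x_1,\ldots,x_t$.

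**Theorem 2.1.** *Let Assumptions 1–4 hold, and fix $\eta\in(0,1)$. The tuning parameters and $\delta>0$ can be chosen, independently of $T$ and of the path, so that for paths in $\mathcal S_\delta$,*
$$
Y_t=\varphi(\theta_t)+\xi_t+\beta_t+e_t,\qquad 1\le t\le T,
$$
*with the following properties for every interval $I\subset\{1,\ldots,T\}$.*

1. *The $\xi_t$ are martingale differences with $\|\xi_t\|_3\le C$. There is a function $v$ with $\sup_\Theta|v/\sigma^2-1|\le\eta$ such that*
$$\sum_{t\in I}|\mathbb E\xi_t^2-v(\theta_t)|\le C|I|^{7/8}V(|I|)^{1/8}.$$
2. *The $\beta_t$ are deterministic, and $\sum_{t\in I}|\beta_t|\le CV(|I|)$.*
3. *$\max_{k\le T}|\sum_{t\le k}e_t|=O_P(T^{1/3}+V(T)^{1/2})$.*

### 2.3 Inference

To estimate the variance, divide the sample into blocks of length $2l$, where $l=\lceil\log T\rceil^6$. For $t$ in a complete block, put
$$
\hat v_t=\frac1{2l}\Big(\sum_{u\in\text{first half}}Y_u-\sum_{u\in\text{second half}}Y_u\Big)^2 ,
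$$
and put $\hat v_t=0$ otherwise. Given the data, let $\xi_t^*$ be independent $N(0,\hat v_t)$ variables.

**Root-$T$ inference.** Let $\hat\varphi=T^{-1}\sum_tY_t$ and $\bar\varphi=T^{-1}\sum_t\varphi(\theta_t)$. If the coefficient of interest is constant, $\bar\varphi$ is its value.

**Theorem 2.2.** *Under the conditions of Theorem 2.1, $\hat\varphi-\bar\varphi=O_P(T^{-1/2}+V(T)/T)$. If $V(T)=o(\sqrt T)$, the following also hold.*

1. *$T(\hat\varphi-\bar\varphi)/(\sum_t\hat v_t)^{1/2}\to_DN(0,1)$, and $\sum_t\hat v_t/\sum_tv(\theta_t)\to_P1$.*
2. *Reject the hypothesis $\varphi(\theta_1)=\cdots=\varphi(\theta_T)$ when $\max_k|\sum_{t\le k}(Y_t-\hat\varphi)|$ exceeds the conditional $1-\alpha$ quantile of the same statistic computed from $\{\xi_t^*\}$. This test has asymptotic size $\alpha$. Its power tends to one if $T^{-1/2}\max_k|\sum_{t\le k}(\varphi(\theta_t)-\bar\varphi)|\to\infty$.*

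**Simultaneous inference.** Let $K$ be Lipschitz on $\mathbb R$ and supported on $[-1,1]$, with $\int K=1$. For an integer $n=Th$ and $n<u\le T-n$, put
$$
w_{t,u}=\frac{K((t-u)/n)}{\sum_jK(j/n)},\quad
\hat\varphi_u=\sum_tw_{t,u}Y_t,\quad
\bar\varphi_u=\sum_tw_{t,u}\varphi(\theta_t),\quad
\hat\varsigma_u^2=\sum_tw_{t,u}^2\hat v_t .
$$
Let $\hat q$ be the conditional $1-\alpha$ quantile of $\max_u|\sum_tw_{t,u}\xi_t^*|/\hat\varsigma_u$.

**Theorem 2.3.** *Assume the conditions of Theorem 2.1. Suppose that $T^{2/3+c}\le n\le T^{1-c}$ for some $c>0$, and that $V(n)=o(\sqrt{n\log T})$.*

1. *Uniformly in $u$,*
$$\hat q\hat\varsigma_u=(1+o_P(1))\Big\{2\log(1/h)\sum_tw_{t,u}^2v(\theta_t)\Big\}^{1/2}.$$
2. *The band $\hat\varphi_u\pm(1+\eta)\hat q\hat\varsigma_u$ covers all the $\bar\varphi_u$ with probability tending to one.*
3. *If $V(n)=o(\sqrt{n/\log T})$, then $\Pr(|\hat\varphi_u-\bar\varphi_u|\le\hat q\hat\varsigma_u\text{ for all }u)\to1-\alpha$.*

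These statements concern local averages and need no smoothness of $\varphi(\theta_t)$. Suppose in addition that $\varphi(\theta_t)$ is sampled from a $C^3$ curve, that $K$ is a symmetric fourth-order kernel, and that $Th^7\log T\to0$. Then $\bar\varphi_u-\varphi(\theta_u)=O(h^3+1/n)$ is negligible, so the band covers the curve itself. For a continuous parameter curve, the half-width in part 1 is the leading term of the GPWY half-width for the same kernel, with $v$ in place of $\sigma^2$.

If $\theta_t=\theta(t/T)$ for a Hölder curve of exponent $s\le1$, then $V(n)\le CnT^{-2s}$. Root-$T$ inference therefore holds for $s>1/4$. At $h=T^{-1/5}$, exact asymptotic coverage holds for $s>1/5$. Both ranges include smooth transformations of Brownian paths. When $\mathcal S$ contains all sequences, Theorem 2.2 also allows $o(\sqrt T)$ separated breaks of arbitrary size.

### 2.4 Examples

**Proposition 2.1.** *Under Assumption 1, Assumptions 2 and 3 and the moment bound in Assumption 4.2 hold in each of the following cases.*

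1. *The functions $\mu$ and $H$ have Lipschitz coefficients $\alpha_j(\vartheta),\alpha_j'(\vartheta)\le C\rho^j$ in the $j$th lag, with $\sup_\Theta\sum_j(\alpha_j+\|\varepsilon_t\|_r\alpha_j')<1$ and $HH^\top\succeq cI$. Moreover, $f=(\mu,H)$ extends holomorphically to $U_0$, with $|f(0;\cdot)|_\infty\le C$ and $|f(z;\cdot)-f(z';\cdot)|_\infty\le C\sum_j\rho^j|z_j-z_j'|$.*
2. *In Example 1, throughout a compact $\Theta$, $\mathbf\Omega\succ0$ and $\det\mathbf A(L)\mathbf B(L)\ne0$ for $|L|\le1$.*
3. *In Example 2, throughout a compact $\Theta$, $\mathbf\Omega\succ0$, $\mathbf c_0$ is positive, the $\mathbf C_j$ and $\mathbf D_j$ have nonnegative entries, $\det\mathbf D(L)\neq0$ for $|L|\le1$, and $\|\mathbf\Omega^{1/2}\varepsilon_t\|_6^2\sum_j|\mathbf\Psi_j|<1$.*

*In cases 1 and 3, $\mathcal S$ contains all sequences. In case 2, it contains those with sufficiently small $\sup_t\Delta_t$.*

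We next show that the bias in Theorem 2.1 cannot be reduced in order. In part 2 below, a rough mean is absorbed into the noise, following the idea of Wang et al. (2008).

**Theorem 2.4.** *Consider case 2 or 3 of Proposition 2.1. Suppose that its conditions and Assumption 4 hold for Gaussian innovations. Let $\vartheta^*$ be interior to $\Theta$, and let $\Delta>0$ be small.*

1. *Let $m\ge2$, and let $\varphi$ be the conditional correlation of the first two series, with $\varphi(\vartheta^*)\ne0$. There is a distribution on paths with $\sup_t|\theta_t-\vartheta^*|\le C\Delta$ and $\varphi(\theta_t)\equiv\varphi(\vartheta^*)$ that has the following property. Under Gaussian innovations, the resulting data have exactly the law given by a constant parameter $\vartheta_\Delta$ and an innovation law $F_\Delta$, where*
$$|\varphi(\vartheta_\Delta)-\varphi(\vartheta^*)|\ge c\Delta^2. \tag{2.3}$$
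*The laws $F_\Delta$ satisfy Assumptions 1–4 with common constants.*
2. *In Example 1, let $\vartheta^*$ have zero intercept, let $\varphi$ be a free autoregressive or moving-average coefficient, and let $\Delta^2\log T\to0$. There is a distribution on paths in which only the intercept departs from $\vartheta^*$, and $V(n)\le Cn\Delta^2$ for $n\ge\log T$. The law of the data is within $o(1)$ in total variation of that under a constant $\vartheta_\Delta$ satisfying (2.3). Both models have Gaussian innovations.*

In the setting of part 1, let $\mathcal C(n,V)$ be the following class of models. The path lies in $\mathcal S_\delta$ and has $V(n)\le V$. The correlation $\varphi$ is constant over the sample. The innovation law is Gaussian or one of the $F_\Delta$.

**Corollary 2.1.**

1. *For $1\le V\le cT$, every estimator of $\varphi$ errs by at least $c(T^{-1/2}+V/T)$, with probability at least $1/4$, at some member of $\mathcal C(T,V)$.*
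2. *An estimator whose error, multiplied by $\sqrt T$, is asymptotically normal with mean zero and bounded variance, uniformly on $\mathcal C(T,V_T)$, exists if and only if $V_T=o(\sqrt T)$.*
3. *Let $V\le cn$, and let a band have coverage at least $1-\alpha$ on $\mathcal C(n,V)$. At some member with constant parameters, its width is at least $cV/n$ at every date, with probability at least $1-2\alpha$.*

By part 3, bands of the order of width in Theorem 2.3 cannot exist when $V/\sqrt{n\log T}\to\infty$ and $\alpha<1/2$. With $\Delta\asymp T^{-s}$, the paths in Theorem 2.4.1 are Hölder of exponent $s$. Hence the exponents $1/4$ and $1/5$ cannot be lowered for the correlation. We do not claim that they are necessary for every functional.

## 3 Conclusions

For analytic causal models with geometric memory, the cost of unknown time variation is at most proportional to the quadratic variation of the coefficients. This bound is attained in VARMA and GARCH models. Below the resulting thresholds, one coefficient can be studied without assuming that the others are smooth.

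Our results do not cover polynomial memory, or paths that respond to past innovations. The filter is defined on a function space, and we have not studied its numerical approximation or finite-sample performance.

## Appendix A

### A.1 Technical Tools

**Evaluation.** By Cauchy's estimates, for $F\in\mathcal H$ and $\theta,\theta'\in\Theta$,
$$
|F(\theta)|+|\nabla F(\theta)|\le C|F|_{\mathcal H},\qquad |F(\theta)-F(\theta')|\le C|F|_{\mathcal H}|\theta-\theta'|. \tag{A.1}
$$

**A maximal inequality.** Let $Z_t$ be $\mathcal F_t$-measurable. Let $Z_t^{(j)}$ be its version with $(\varepsilon_u)_{u\le t-j}$ replaced by an independent copy. Decompose $Z_t-\mathbb EZ_t$ into the projections of Wu (2005). The inequalities of Doob and Burkholder then give, for $1<p\le2$,
$$
\Big\|\max_{k\le T}\Big|\sum_{t\le k}(Z_t-\mathbb EZ_t)\Big|\Big\|_p\le C\sum_{j\ge0}\Big(\sum_{t\le T}\|Z_t-Z_t^{(j)}\|_p^p\Big)^{1/p}. \tag{A.2}
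$$

**The ideal filter.** The ideal filter uses the complete histories and runs on all of $\mathbb Z$. Lemma B.4 constructs it, and Lemma B.6 compares it with the feasible filter. In the appendices, $s_t,\psi_t,Q_t,N_t,S_t,D_t$ refer to the ideal filter, and $F_t=Q_t^\top\psi_t$. We write $\bar S_t,\bar D_t,\bar F_t$ for averages over the $b$ alignments, and $\tilde Y_t$ for the averaged ideal output.

### A.2 Proofs of the Main Results

**Proof of Theorem 2.1.** Put $\xi_t=\bar F_t(\theta_t)$. The quantities $Q_t$, $\chi_t$ and $\pi_{k,a}$ are predictable. Also, $\nabla\ell_t(\theta_t)$ and $y_t-\nu_t(\theta_t)$ have conditional mean zero. Thus $\xi_t$ is a martingale difference, and it is bounded in $L^3$ by Lemma B.4.

Evaluate (2.2) at $\theta_t$ and average over the alignments. With $\zeta_t=\bar S_{t-1}(\theta_t)-\bar S_{t-1}(\theta_{t-1})$, this gives
$$
Y_t=\varphi(\theta_t)+\xi_t+\zeta_t-\{\bar S_t(\theta_t)-\bar S_{t-1}(\theta_{t-1})\}+(Y_t-\tilde Y_t). \tag{A.3}
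$$
Define $\beta_t=\mathbb E\zeta_t$, and let $e_t$ collect the remaining terms. Put $\bar\Delta_t=\sum_{j\ge0}\rho^j\Delta_{t-j}$. Minkowski's inequality gives $\sum_{t\in I}\bar\Delta_t^2\le CV(|I|)$.

For part 2, let $\bar D_t'$ correspond to the shifted path $\theta_u'=\theta_{u-1}$. A time shift permutes the alignments and preserves the law of the innovations. Hence $\mathbb E\bar D_t'=\mathbb E\bar D_{t-1}$. By Lemma B.4,
$$
|\mathbb E\bar S_t|_{\mathcal H}=|\mathbb E\bar D_t-\mathbb E\bar D_{t-1}|_{\mathcal H}\le\|\bar D_t-\bar D'_t\|_1\le C\bar\Delta_t .
$$
Now (A.1) yields $|\beta_t|\le C\Delta_t\bar\Delta_{t-1}$, and the Cauchy–Schwarz inequality proves part 2.

For part 3, Lemma B.4 and (A.1) give $\|\zeta_t-\zeta_t^{(j)}\|_2\le C\Delta_t\rho^j$. By (A.2), the partial sums of $\zeta_t-\beta_t$ are uniformly $O_P(V(T)^{1/2})$. The term in braces in (A.3) telescopes, and $\max_{0\le t\le T}|\bar S_t|=O_P(T^{1/3})$. Lemma B.6 handles the last term.

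For part 1, let $\xi_t'$ be the version of $\xi_t$ for the constant path equal to $\theta_t$. Lemma B.4 gives $\|\xi_t-\xi_t'\|_1\le C\bar\Delta_t$. Interpolation with the $L^3$ bound gives $\|\xi_t-\xi'_t\|_2\le C\bar\Delta_t^{1/4}$. Thus $|\mathbb E\xi_t^2-v(\theta_t)|\le C\bar\Delta_t^{1/4}$, with $v$ as in Lemma B.5. Hölder's inequality completes the proof. ∎

**Proof of Theorem 2.2.** The rate follows from Theorem 2.1 and the bound $V(T)\le CT$.

Let $V(T)=o(\sqrt T)$, and put $v_k=\sum_{t\le k}\mathbb E\xi_t^2$. By Theorem 2.1 and Lemma B.7, uniformly in $k$,
$$
\sum_{t\le k}\{Y_t-\varphi(\theta_t)\}=\mathbb B(v_k)+o_P(\sqrt T),\qquad
\sum_{t\le k}\hat v_t=v_k+o_P(T),\qquad v_k=\sum_{t\le k}v(\theta_t)+o(T).
$$
Since $v\ge c$, part 1 follows.

Every sequence of models has a subsequence along which $v_{\lfloor T\tau\rfloor}/T$ converges uniformly to a strictly increasing Lipschitz function $v_\infty(\tau)$. Along it, the bootstrap statistic divided by $\sqrt T$ converges in conditional law to
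$$\sup_\tau|\mathbb B(v_\infty(\tau))-\tau\mathbb B(v_\infty(1))|.$$
Under the null hypothesis, the test statistic has the same limit. This limit is the supremum norm of a nonzero continuous centred Gaussian process, so its distribution function is continuous. This proves the size claim. Under alternatives the critical value remains $O_P(\sqrt T)$, which proves the power claim. ∎

**Proof of Theorem 2.3.** For large $T$, we have $V(T)\le\lceil T/n\rceil V(n)\le T^{2/3}$. Put
$$
\varsigma_u^2=\sum_tw_{t,u}^2\mathbb E\xi_t^2,\qquad Z_u=\varsigma_u^{-1}\sum_tw_{t,u}\{\mathbb B(v_t)-\mathbb B(v_{t-1})\}.
$$
Theorem 2.1.1 gives $\varsigma_u^2=(1+o(1))\sum_tw_{t,u}^2v(\theta_t)\asymp1/n$. The weights have total variation $O(1/n)$. Summation by parts, Theorem 2.1 and Lemma B.7 therefore give
$$
\max_u\Big|\frac{\hat\varphi_u-\bar\varphi_u}{\varsigma_u}-Z_u\Big|=O_P\Big(\frac{T^{1/3}\sqrt{\log T}+V(n)}{\sqrt n}\Big). \tag{A.4}
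$$
In the same way,
$$
\max_{u,u'}n\Big|\sum_tw_{t,u}w_{t,u'}(\hat v_t-\mathbb E\xi_t^2)\Big|=O_P(\log^{-3}T).
$$
Hence $\max_u|\hat\varsigma_u/\varsigma_u-1|=O_P(\log^{-3}T)$. By Lemma B.10, the conditional law of the bootstrap maximum is within $o_P(1)$ of the law of $\max_u|Z_u|$ in Kolmogorov distance.

We claim that $\max_u|Z_u|/\sqrt{2\log(1/h)}\to_P1$. For the lower bound, use at least $c/h$ independent variables $Z_u$ with disjoint windows. For the upper bound, take a union bound over a grid of mesh $n/\log T$. Since $\|Z_u-Z_{u'}\|_2\le C|u-u'|/n$, the discretization error is $O_P(\log^{-1/2}T)$. This proves the claim and part 1.

The right side of (A.4) is $o_P(\sqrt{\log T})$, which gives part 2. Under the condition of part 3, it is $o_P(\log^{-1/2}T)$. The anti-concentration bound of Lemma B.10 then gives the stated coverage. ∎

**Proof of Proposition 2.1.** Let $0\le a_{t,j}\le C\rho^j$ with $\sup_t\sum_ja_{t,j}<1$. There is a $\rho_1<1$ with $\sup_t\sum_ja_{t,j}\rho_1^{-j}<1$. Taking weighted suprema shows that, for bounded nonnegative sequences,
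$$
d_t\le\sum_{j\ge1}a_{t,j}d_{t-j}+c_t\ \text{ for all }t\quad\Longrightarrow\quad d_t\le C\sup_{j\ge0}\rho_1^jc_{t-j}. \tag{A.5}
$$

In case 1, Picard iteration in the norm $\sup_t\|\cdot\|_r$ gives the unique bounded causal solution. Apply (A.5) to $d_t=\|x_t-x_t'\|_r$. If the paths differ, Cauchy's estimate permits $c_t=C|\theta_t-\theta_t'|$. If the innovations up to time $u$ are replaced, take $c_t=C1\{t\le u\}$. The Lipschitz bound on $f$ then gives Assumption 3.

In case 3, take $f=(\mathbf h,\mathbf\Omega)$. Here $\mathcal M$ is defined by positive lower bounds on the entries of $\mathbf h$ and the eigenvalues of $\mathbf\Omega$. The $\mathbf\Psi_j$ are holomorphic and $O(\rho^j)$ on a complex neighbourhood of $\Theta$. Writing $\eta_t=\mathbf\Omega_t^{1/2}\varepsilon_t$, we have $x_t\odot x_t=\mathrm{diag}(\eta_t\odot\eta_t)\mathbf h_t$, with independent factors. The preceding argument therefore applies to $x_t\odot x_t$ in $L^3$.

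In case 2, $f=(\mu,H)$ satisfies the holomorphic Lipschitz bound of case 1. Consider the Banach algebra of causal operators $(\mathcal Ax)_t=\sum_{j\ge0}A_{t,j}x_{t-j}$, with norm $\sup_t\sum_j\rho_1^{-j}|A_{t,j}|$ for $\rho_1$ close to one. Let row $t$ of $\mathcal A$ be the filter $\mathbf B^{-1}\mathbf A$ at $\theta_t$, and let row $t$ of $\mathcal P$ be its inverse filter.

Both filters and their parameter derivatives decay geometrically. Thus $\mathcal{PA}-I$ and $\mathcal{AP}-I$ have norm at most $C\sup_t\Delta_t$, and $\mathcal A^{-1}$ is uniformly bounded when the increments are small. We have $x=\mathcal A^{-1}\omega$, where $\omega_t=\mathbf B_t^{-1}(1)\mathbf a_t+H_t\varepsilon_t$. Assumption 3 follows from this and from
$$x-x'=\mathcal A^{-1}\{(\mathcal A'-\mathcal A)x'+\omega-\omega'\}.$$

In all three cases, $|\mathcal I_t|\le C(|H^{-1}\nabla\mu|^2+|H^{-1}\nabla H|^2)\le C(1+|f_t|^2)$, which is bounded in $L^{3/2}$. ∎

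**Proof of Theorem 2.4.** (1) Let $\Upsilon$ be a diagonal matrix close to $I$. A change of parameter replaces $H$ by $\Upsilon H$ and leaves $\mu$ and the correlations unchanged. In Example 1, it is $\mathbf\Omega\mapsto\Upsilon\mathbf\Omega\Upsilon$. In Example 2, it is
$$(\mathbf c_0,\mathbf C_j,\mathbf D_j)\mapsto(\Upsilon^2\mathbf c_0,\Upsilon^2\mathbf C_j,\Upsilon^2\mathbf D_j\Upsilon^{-2}).$$
Obtain $\theta_t$ by applying this change to $\vartheta^*$ with $\Upsilon_t=\mathrm{diag}(1\pm\Delta,1,\ldots,1)$, using independent fair signs.

Let $P$ be the factor of $\mathbf\Omega^*$ that appears in $H$. The vectors $\Upsilon_tP\varepsilon_t$ are i.i.d. Their covariance is $\mathbf\Omega^*$ with the first diagonal entry multiplied by $1+\Delta^2$. Hence the correlation of their first two entries is $\varphi(\vartheta^*)/\sqrt{1+\Delta^2}$.

Write $\Upsilon_tP\varepsilon_t=P'\varepsilon_t'$, where $\varepsilon'_t$ has identity covariance. In Example 1, $P'$ is the Cholesky factor of the new covariance. In Example 2, it is the diagonal matrix of standard deviations times the square root of the new correlation matrix. That diagonal matrix is absorbed by the change of parameter above. The process now solves (1.1) with a constant $\vartheta_\Delta$ and innovations $\varepsilon'_t$, and (2.3) holds.

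Since $\|\varepsilon_t'-\varepsilon_t\|_r=O(\Delta)$, the conditions of Proposition 2.1 persist. Its proof also shows that the stationary $f_t$ changes by $O(\Delta)$ in $L^3$, uniformly in the parameter. The integrands in Assumption 4.1, the first divided by $|\vartheta-\theta|^2$, are bounded and Lipschitz in $f_t$ on bounded sets. So that assumption persists with $B_0+1$ and $c/2$. The moment bounds give uniform convergence of $J$ and of the score covariance, and hence of $\sigma^2$.

(2) Obtain $\vartheta_\Delta$ by adding $\Delta^2$ to the chosen coefficient and multiplying $\mathbf\Omega^*$ by $1+C'\Delta^2$. The spectral density at $\vartheta^*$ is uniformly positive definite. For large fixed $C'$, the new spectral density minus the old one therefore lies between $0$ and $C\Delta^2I$.

Let $g_1,\ldots,g_T$ be a stretch of an independent Gaussian process with this difference as its spectral density, and put $g_t=0$ elsewhere. If $x_t$ has parameter $\vartheta^*$, then $(x_t+g_t)_{t=1}^T$ has the law given by $\vartheta_\Delta$. Conditionally on $g$, the process $x_t+g_t$ follows (1.1) with the coefficients of $\vartheta^*$ and the intercept
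$$\mathbf a_t=\mathbf B(1)\Big(g_t-\sum_j\mathbf\Gamma_jg_{t-j}\Big).$$
Apply a chi-square tail bound and a union bound. With probability tending to one, $\sum_{t\in I}|g_t|^2\le C|I|\Delta^2$ for all intervals with $|I|\ge\log T$. On this event the path stays in $\Theta$, its increments are uniformly small, and the bound on $V(n)$ holds. Conditioning on the event changes the law by $o(1)$. ∎

**Proof of Corollary 2.1.** Take $\Delta^2=cV/n$ in Theorem 2.4.1. The constant model and the mixture of rough models in $\mathcal C(n,V)$ give the same law, while their correlations differ by at least $cV/n$. A valid band contains both values with probability at least $1-2\alpha$. This proves part 3.

With $n=T$, the same pair gives the term $V/T$ in part 1. For the other term, use Gaussian innovations and change the correlation by $cT^{-1/2}$ on $1\le t\le T$. Each conditional Kullback–Leibler divergence is $O(c^2/T)$, so the two-point bound applies for small $c$.

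Sufficiency in part 2 is Theorem 2.2. Conversely, suppose that $V_T\ge c\sqrt T$ along a subsequence, and take $\Delta^2$ to be a small multiple of $T^{-1/2}$. Let $\check\varphi$ be an estimator as described. Under the mixture, $\Pr\{\check\varphi\le\varphi(\vartheta^*)\}\to1/2$. Under the constant model, this probability stays away from $1/2$ by (2.3). The two laws are equal, which is a contradiction. ∎

## Appendix B

### B.1 Preliminary Lemmas

Assumptions 1–4 are in force. The tuning parameters are chosen in the order $B$, $U$, $\lambda$, $(\mathcal N,\kappa)$, $b$, $\delta$. From here on, $q$ denotes a fixed exponent in $(3,r/2)$. A superscript $c$ marks feasible quantities.

**Lemma B.1.** *For each $B$, the entries of $s_t$ are holomorphic on a complex neighbourhood $U_1$ of $\Theta$. With norms taken over $U_1$, and constants not depending on $\mathcal N$:*

1. *$|s_t|\le C(1+|\varepsilon_t|^2)$, and $|u_t(\cdot;a)-u_t(\cdot;a')|_\infty\le C|a-a'|(1+|\varepsilon_t|^2)$.*
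2. *For two paths, $\|s_t-s_t'\|_3\le C\sum_j\rho^j|\theta_{t-j}-\theta'_{t-j}|$. Also, $\|s_t-s_t^{(j)}\|_3\le C\rho^j$.*
3. *$|s_t^c-s_t|\le C(1+|x_t|^2)|f_t^c-f_t|$.*

In Step 2, take $C_0=C(1+m)+1$, with $C$ from part 1. Define
$$
g_\theta=\mathbb E_\theta\big(\chi_t\nabla\ell_t,\ u_t(\cdot;\theta)\big),\qquad J_B=\mathbb E_\theta\chi_t\mathcal I_t .
$$

**Lemma B.2.** *For $B\ge B_0$, one can choose $U$, with closure in $U_1$, so that $|\mathcal T_{g_\theta}^*F|\ge c|F|$ for all $F\in\mathcal H_0$ and $\theta\in\Theta$.*

Fix an alignment. Let $X_k=(S_t/b,D_t/b^2)$ at the last date of batch $k$, and let $\omega_k$ be the average of $1+|\varepsilon_t|^2$ over that batch.

**Lemma B.3.** *The recursion has the form $X_k=\Lambda_kX_{k-1}+\iota_k$. For small $\lambda$, suitable $(\mathcal N,\kappa)$, large $b$ and $\delta=b^{-2}$, there are variables $\Xi_k\ge\max(\lambda,|\Lambda_k|,|\iota_k|)$ such that, on $\mathcal S_\delta$,*
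$$
\|\Xi_{k+1}\cdots\Xi_{k+n}\|_q\le C2^{-n}.
$$
*For constant paths, the left side is at most $(C_2\lambda^{1/4})^n$ for all $n\ge1$, where $C_2$ does not depend on $\lambda$ or on later choices.*

**Lemma B.4.** *The ideal filter exists. Each of the sequences $O_t=S_t,D_t,F_t$ satisfies*
$$
\|O_t\|_q\le C,\qquad\|O_t-O_t'\|_1\le C\sum_{j\ge0}\rho^j|\theta_{t-j}-\theta'_{t-j}|,\qquad\|O_t-O_t^{(j)}\|_3\le C\rho^j .
$$

**Lemma B.5.** *The tuning parameters can be chosen so that $v(\theta)=\mathbb E_\theta\bar F_t(\theta)^2$ satisfies $\sup_\Theta|v/\sigma^2-1|\le\eta$.*

**Lemma B.6.** *$\sum_{t\ge1}|Y_t-\tilde Y_t|=O_P(1)$.*

**Lemma B.7.** *On a richer probability space, there is a Brownian motion $\mathbb B$ such that, with $v_k=\sum_{t\le k}\mathbb E\xi_t^2$,*
$$\max_{k\le T}\Big|\sum_{t\le k}\xi_t-\mathbb B(v_k)\Big|=O_P(T^{1/3}\sqrt{\log T}).$$
*If $V(T)\le T^{2/3}$ and $T^{2/3+c}\le n\le T$, then*
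$$\max_{|I|\le3n}\Big|\sum_{t\in I}(\hat v_t-\mathbb E\xi_t^2)\Big|=O_P(n/\log^3T).$$

### B.2 Secondary Lemmas

**Lemma B.8** (Skoda, 1972, Theorem 1, with $\alpha=2$ and zero weight). *Let $U\subset\mathbb C^d$ be open and pseudoconvex, and let $g:U\to\mathbb C^{d+1}$ be holomorphic. If $F$ is holomorphic and $A=\int_U|F|^2|g|^{-4d-2}<\infty$, then $F=Q^\top g$ for a holomorphic $Q$ with $\int_U|Q|^2|g|^{-4d}\le2A$.*

**Lemma B.9** (Hall and Heyde, 1980, Theorem A.1). *The partial sums of square-integrable martingale differences $\xi_t$ can be realized as $\mathbb B(\tau_1+\cdots+\tau_k)$ with $\tau_t\ge0$. The variables $\tau_t-\xi_t^2$ are martingale differences for a suitable filtration, and $\mathbb E\tau_t^{3/2}\le C\mathbb E|\xi_t|^3$.*

**Lemma B.10** (Chernozhukov, Chetverikov and Kato, 2015, Theorems 2 and 3). *Let $Z$ and $Z'$ be centred Gaussian vectors in $\mathbb R^p$, $p\ge2$, with unit variances. If their covariances differ entrywise by at most $\gamma\in(0,1)$, the Kolmogorov distance between $\max_j|Z_j|$ and $\max_j|Z'_j|$ is at most $C\gamma^{1/3}\log^{2/3}(p/\gamma)$. Moreover, for all $x$ and $a>0$,*
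$$\Pr\big(\big|\max_j|Z_j|-x\big|\le a\big)\le Ca\sqrt{\log p}.$$

### B.3 Proofs of Preliminary Lemmas

**Proof of Lemma B.1.** If $|f_t|\le2B$, then $f_t(\Theta)$ lies in a fixed compact subset of $\mathcal M$. The map $G$ and the inverse of its $H$-component extend holomorphically near this subset. By Cauchy's estimate, $f_t$ maps a sufficiently thin neighbourhood $U_1$ of $\Theta$ into a compact part of their domain. Shrink $U_1$ so that $\varphi$ is also bounded and holomorphic there.

Every entry of $s_t$ is then a polynomial of degree at most two in $x_t$. Its coefficients are bounded, and Lipschitz in $f_t$ and $a$. Since $\chi_t$ is Lipschitz and vanishes for $|f_t|\ge2B$, these bounds hold for all $f_t$. This proves part 3.

On $\{|f_t|\le2B\}$, $x_t$ is affine in $\varepsilon_t$, with coefficients that are bounded and Lipschitz in $(f_t,\theta_t)$. This proves part 1. For two versions sharing $\varepsilon_t$, it also gives
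$$|s_t-s_t'|\le C(1+|\varepsilon_t|^2)(|f_t-f_t'|+|\theta_t-\theta'_t|).$$
The two factors are independent, so part 2 follows from Assumption 3. ∎

**Proof of Lemma B.2.** Write $g_\theta=(g^{(1)},g^{(2)})$, where $g^{(1)}$ is the expected trimmed score. Then $g_\theta(\theta)=0$ and $\nabla g^{(1)}(\theta)=-J_B\preceq-cI$. Consequently, $|g_\theta(\vartheta)|\ge c|\vartheta-\theta|$ on a complex ball about $\theta$ of fixed radius $r_0$.

Next,
$$g^{(2)}(\vartheta)=\mathbb E_\theta\chi_t\{\nu_t(\theta)-\nu_t(\vartheta)\}^\top\{\nu_t(\theta)-\nu_t(\vartheta)\}.$$
The map $(\mu,M)\mapsto\nu$ is bi-Lipschitz on bounded sets. Assumption 4.1 therefore gives
$$
c|\vartheta-\theta|^2\le g^{(2)}(\vartheta)\le C|\vartheta-\theta|^2,\qquad\vartheta\in\Theta. \tag{B.1}
$$
By Cauchy's estimate, $|g^{(2)}|\ge c$ at all points outside the ball that are close enough to $\Theta$. Thus, on every sufficiently thin neighbourhood $U$,
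$$
c|\vartheta-\theta|\le|g_\theta(\vartheta)|\le C,\qquad\vartheta\in U,\ \theta\in\Theta. \tag{B.2}
$$
A compact subset of $\mathbb R^d$ is polynomially convex, so it has arbitrarily thin pseudoconvex neighbourhoods. Let $U$ be the intersection of one of these with its conjugate.

Take $F\in\mathcal H_0$. The entries of $g^{(1)}$ are local coordinates at $\theta$. Hence there is a polynomial $p$ of degree at most $2d$, with coefficients bounded by $C|F|_{\mathcal H}$, such that $F_1=F-p\circ g^{(1)}$ vanishes to order $2d+1$ at $\theta$.

On a fixed ball about $\theta$, we have $|F_1(\vartheta)|\le C|F|_{\mathcal H}|\vartheta-\theta|^{2d+1}$. Outside that ball, $|g_\theta|\ge c$ by (B.2). Therefore
$$\int_U|F_1|^2|g_\theta|^{-4d-2}\le C|F|_{\mathcal H}^2.$$
Apply Lemma B.8 to $F_1$. Every nonconstant monomial of $p\circ g^{(1)}$ is also a bounded multiple of an entry of $g_\theta$. We obtain $F-F(\theta)=Q^\top g_\theta$ with $\int_U|Q|^2\le C|F|_{\mathcal H}^2$. Averaging $Q(\vartheta)$ with $\overline{Q(\bar\vartheta)}$ places $Q$ in $\mathcal H^{d+1}$.

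Thus $F=\mathcal T_{g_\theta}Q$, and $|F|^2=\langle Q,\mathcal T_{g_\theta}^*F\rangle\le C|F|\,|\mathcal T_{g_\theta}^*F|$. ∎

**Proof of Lemma B.3.** *(1) The recursion.* Index the dates of batch $k$ by $i=1,\ldots,b$, and put $Z_i=I-\mathcal T_{\psi_i}R_k$. By (2.1) and (2.2),
$$
N_i=Z_i(\Pi\varphi+W_i)-W_i,\qquad\sum_iW_i=S_{t_0},\qquad\sum_i(b-i+1)W_i=D_{t_0}+bS_{t_0}.
$$
It follows that
$$
S_{t_0+b}=\sum_iZ_i(\Pi\varphi+W_i),\qquad D_{t_0+b}=\sum_i(b-i+1)Z_i(\Pi\varphi+W_i).
$$
Here $W_i$ is linear in $X_{k-1}$ and affine in $i/b$, with coefficients bounded uniformly in $b$. This gives the stated form of the recursion, and
$$
|\Lambda_k|+|\iota_k|\le C\max_{j=0,1,2}\Big|b^{-1}\sum_i(i/b)^jZ_i\Big|. \tag{B.3}
$$
Since $|R_k|\le\lambda^{-1/2}$, the right side is always at most $C\lambda^{-1/2}\omega_k$.

*(2) Good batches.* Let $\theta$ be the parameter at the first date of batch $k$. Let $\Gamma_k$ be the largest of the quantities
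$$\Big|b^{-1}\sum_i(i/b)^j(s_i-\mathbb E_\theta s_t)\Big|,\qquad j=0,1,2,$$
computed over batches $k-1$ and $k$, with norms over $U$. Call batch $k$ *good* if $\Gamma_k\le\gamma_0$, and *bad* otherwise. The constant $\gamma_0\le\lambda^2$ is chosen next.

On a good batch, the shrinkage in Step 2 is inactive. Also, $\mathbb E_\theta\{L_t(a)-L_t(\theta)\}=g^{(2)}(a)$. By (B.1), we can first choose a fine enough net $\mathcal N$ and a small enough $\gamma_0$, and then a large $\kappa$, so that on every good batch
$$
\sum_a\pi_{k,a}|a-\theta|\le\lambda^2. \tag{B.4}
$$
By Lemma B.1.1, both $\hat g_k-g_\theta$ and the averages $b^{-1}\sum_i(i/b)^j(\psi_i-g_\theta)$ then have supremum norm at most $C\lambda^2$. For small $\lambda$, Lemma B.2 gives
$$
|I-\mathcal T_{\hat g_k}R_k|=|\lambda(\lambda+\mathcal T_{\hat g_k}\mathcal T_{\hat g_k}^*)^{-1}|\le C\lambda,\qquad |I-\mathcal T_{g_\theta}R_k|\le C\lambda. \tag{B.5}
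$$
So the right side of (B.3) is at most $C\lambda$ on a good batch.

We may therefore take $\Xi_k=C_1\lambda$ on good batches and $\Xi_k=C_1\lambda^{-1/2}\omega_k$ on bad ones. The constant $C_1\ge1$ does not depend on $\lambda$ or on later choices.

*(3) Bad batches are sparse.* Call batch $k$ *regular* if batches $k-2$, $k-1$ and $k$ contain no increment larger than $\delta$. The supremum norm on $U$ is bounded by a multiple of the $L^2(U_1)$ norm. Hence Lemma B.1.2 and (A.2) give, for regular batches,
$$
\mathbb E\Gamma_k\le C(b^{-1/2}+b\delta+\rho^b). \tag{B.6}
$$
Let $\Gamma_{k,i}$ be the conditional expectation of $\Gamma_k$ given the innovations in batches $k-i,\ldots,k$. Then $\|\Gamma_k-\Gamma_{k,i}\|_1\le C\rho^{(i-1)b}$ for $i\ge2$. If batch $k$ is bad, one of the following events occurs:
$$
\mathcal E_{k,2}=\{\Gamma_{k,2}>\gamma_0/2\},\qquad\mathcal E_{k,i}=\{|\Gamma_{k,i}-\Gamma_{k,i-1}|>2^{-i}\gamma_0\},\quad i\ge3.
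$$
Fix $\gamma\in(0,1/4)$. For large $b$ and $\delta=b^{-2}$, Markov's inequality gives $\Pr(\mathcal E_{k,i})\le\gamma^{i+1}$ for all regular $k$ and all $i\ge2$. Events whose intervals $[k-i,k]$ are disjoint are independent.

Among $n$ consecutive batches, at most $3\{1+(n+2)b\delta\}$ are irregular. This is at most $n/4$ when $b\ge24$ and $n\ge26$. If at least $n/2$ batches are bad, at least $n/4$ regular ones are therefore bad.

Choose an occurring event for each of these batches. The greedy covering argument selects disjoint intervals containing at least $n/12$ batches in total. Summing over all such families,
$$
\Pr(\text{at least }n/2\text{ are bad})\le\gamma^{n/24}\Big(1+\sum_{i\ge2}\gamma^{(i+1)/2}\Big)^n\le(2\gamma^{1/24})^n. \tag{B.7}
$$
For constant paths every batch is regular, so (B.7) holds for all $n\ge1$.

*(4) Products.* The $\omega_k\ge1$ are independent, and $\|\omega_k\|_{r/2}\le C$. If fewer than half of the batches are bad, the product of the $\Xi_k$ is at most $(C_1\lambda^{1/4})^n\prod\omega_k$. In all cases, it is at most $(C_1\lambda^{-1/2})^n\prod\omega_k$. By Hölder's inequality and (B.7), its $L^q$ norm is at most
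$$
(C\lambda^{1/4})^n+\{C\lambda^{-1/2}(2\gamma^{1/24})^{1/q-2/r}\}^n.
$$
For $\gamma$ small enough in terms of $\lambda$, this is at most $(C_2\lambda^{1/4})^n$. Choose $\lambda$ so that $C_2\lambda^{1/4}\le1/2$. Products of fewer than 26 terms are bounded by a constant. ∎

**Proof of Lemma B.4.** By Lemma B.3, the series
$$X_k=\sum_{n\ge0}\Lambda_k\cdots\Lambda_{k-n+1}\iota_{k-n}$$
converges in $L^q$ and is bounded there. This defines the ideal filter. Within batch $k$, we have $|O_t|\le C\omega_k(1+|X_{k-1}|)$, with independent factors. This proves the first bound.

The operator $\mathcal T^*(\lambda+\mathcal T\mathcal T^*)^{-1}$ is a block of the resolvent at $\mathrm i\sqrt\lambda$ of the self-adjoint operator $\left(\begin{smallmatrix}0&\mathcal T\\\mathcal T^*&0\end{smallmatrix}\right)$. It is therefore $\lambda^{-1}$-Lipschitz in $\mathcal T$. Because of the shrinkage in Step 2, $\pi_k$ and $R_k$ are bounded, globally Lipschitz functions of the preceding batch average.

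Consider a second version of the process, with either another path or replaced innovations. Let $d_k$ be the sum of $|s_t-s'_t|$ over batch $k$. Then
$$
|\Lambda_k-\Lambda_k'|+|\iota_k-\iota'_k|\le C(d_k+\omega_kd_{k-1}), \tag{B.8}
$$
where $\omega_k$ is independent of $d_{k-1}$. Moreover,
$$
X_k-X_k'=\sum_{j\le k}\Lambda_k\cdots\Lambda_{j+1}\{(\Lambda_j-\Lambda_j')X_{j-1}'+\iota_j-\iota_j'\}.
$$
Hölder's inequality with exponents $(3,3,3)$ gives $\|X_k-X_k'\|_1\le C\sum_{j\le k}2^{j-k}\|d_j\|_3$.

Within a batch, $O_t$ is affine in $X_{k-1}$. Its coefficients obey (B.8), using only the inputs up to time $t$. Hence
$$\|O_t-O'_t\|_1\le C\sum_{j\ge0}\rho^j\|s_{t-j}-s'_{t-j}\|_3.$$
Lemma B.1.2 now gives the second bound, and also the third bound in $L^1$. Interpolation with the $L^q$ bound gives the third bound in $L^3$. ∎

**Proof of Lemma B.5.** Consider a constant path $\theta$. In this proof, constants do not depend on $\lambda$ or on later choices. Put $\xi_t^B=\nabla\varphi(\theta)^\top J_B^{-1}\chi_t\nabla\ell_t(\theta)$.

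On a good batch, (B.5) shows that
$$\Pi\varphi+\mathcal T_{g_\theta}Q_t=(I-\mathcal T_{g_\theta}R_k)(\Pi\varphi+W_t)-W_t$$
has norm at most $C(\lambda+|X_{k-1}|)$. Differentiate this function at $\theta$, using (A.1), $g_\theta(\theta)=0$ and $\nabla g^{(2)}(\theta)=0$. The first $d$ entries of $Q_t(\theta)$ are then within $C(\lambda+|X_{k-1}|)$ of $J_B^{-1}\nabla\varphi(\theta)$.

The last entry of $Q_t(\theta)$ is at most $C\lambda^{-1/2}(1+|X_{k-1}|)$ in absolute value. The last entry of $\psi_t(\theta)$ is at most $C\lambda^2(1+|\varepsilon_t|^2)$, by (B.4) and $u_t(\theta;\theta)=0$. Hence, on a good batch,
$$|F_t(\theta)-\xi_t^B|\le C(\lambda+|X_{k-1}|)(1+|\varepsilon_t|^2).$$

Lemma B.3 gives $\|X_{k-1}\|_q\le C\lambda^{1/4}$, and so $\|F_t(\theta)\|_3\le C\lambda^{-1/2}$. Therefore
$$
\|F_t(\theta)-\xi_t^B\|_2\le C\lambda^{1/4}+C\lambda^{-1/2}\Pr(\text{batch }k\text{ is bad})^{1/6}.
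$$
By (B.6), this is small when $\lambda$ is small and $b$ is then taken large. The same bound holds after averaging over alignments.

Finally, the formula for the score gives $|\nabla\ell_t(\theta)|^2\le C|\mathcal I_t|(1+|\varepsilon_t|^4)$. By Assumptions 3.1 and 4.2, $\mathbb E_\theta(1-\chi_t)|\mathcal I_t|\to0$ uniformly as $B\to\infty$. Thus $\|\xi_t^B\|_2\to\sigma(\theta)$ uniformly. Since $\sigma\ge c$, choosing $B$ large at the outset completes the proof. ∎

**Proof of Lemma B.6.** Fix an alignment. Combine Lemma B.1.3, Assumption 3 and (B.8) with Markov's inequality and a union bound. There is a variable $Z=O_P(1)$, $Z\ge1$, such that the feasible and ideal inputs and coefficients in batch $k$ differ by at most $Z\rho^k$.

Since $\Xi_k\ge\lambda$, every product of consecutive $|\Lambda_k^c|$ is at most $e^{CZ}$ times the corresponding product of the $\Xi_k$. Number the first complete batch $1$ and iterate the difference of the two recursions. This gives
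$$
|X_k^c-X_k|\le CZe^{CZ}\sum_{j=1}^k\rho^j(1+|X_{j-1}|+|X_j|)\,\Xi_{j+1}\cdots\Xi_k .
$$
By Lemma B.3, the expectation of the sum decays geometrically in $k$.

The outputs in batch $k+1$ differ by at most
$$CZ\{\omega_{k+1}|X_k^c-X_k|+\rho^k(1+|X_k|)\}.$$
The sum of these bounds over $k$ is $O_P(1)$. The at most $2b$ initial outputs also contribute $O_P(1)$. ∎

**Proof of Lemma B.7.** By Lemma B.4, $\|\xi_t^2-(\xi_t^{(j)})^2\|_{3/2}\le C\rho^j$. Thus (A.2) bounds the partial sums of $\xi_t^2-\mathbb E\xi_t^2$ uniformly by $O_P(T^{2/3})$. The martingale differences $\tau_t-\xi_t^2$ of Lemma B.9 obey the same bound. The modulus of continuity of Brownian motion now gives the first assertion.

For the second assertion, use (A.3) to write the difference of the half-sums in block $j$ as $A_j+A'_j+A''_j$. Here $A_j$ comes from $\xi_t$, $A_j'$ comes from the telescoping term, and $A_j''$ contains the rest. The sum of $\hat v_t$ over the block is $(A_j+A_j'+A_j'')^2$.

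First, $\mathbb EA_j^2$ is the sum of $\mathbb E\xi_t^2$ over the block. Apply (A.2) to the signed products $\xi_t\xi_{t-i}$, for each $0\le i<2l$. The partial sums of $A_j^2-\mathbb EA_j^2$ are then uniformly $O_P(l^2T^{2/3})$.

Second, $A_j'^2$ is bounded by a multiple of the sum of $|\bar S_t|^2$ at three dates. By (A.2), the sum of $A_j'^2$ over the blocks meeting $I$ is $O(n/l)+O_P(T^{2/3})$, uniformly in $|I|\le3n$.

Third,
$$|A_j''|\le\sum_{t\in\text{block }j}\big(Cl\Delta_t+|\zeta_t|+|Y_t-\tilde Y_t|\big),$$
and $\|\zeta_t\|_2\le C\Delta_t$. Hence $\sum_jA_j''^2=O_P(l^3V(T)+1)=o_P(n/l)$.

By the Cauchy–Schwarz inequality, the cross terms are $O_P(n/\sqrt l)$. This proves the assertion for intervals that are unions of blocks. Since $\hat v_t\ge0$, the sum over any other interval lies between the sums over two such unions, whose variances differ by $O(l)$. As $\sqrt l\ge\log^3T$, the proof is complete. ∎
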